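# A Tight Size Analysis of Global Parameterizations of Configurable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A configurable Markov decision process can be specified *locally*, with one parameter per adjustable feature, or *globally*, as the mixtures of a list of $M$ worlds. Silva, Farina, Melo, and Veloso (2019) observed that a global specification of a corridor with $k$ doors lists all $2^k$ combinations of doors. We determine how far this can be reduced when the global model need only reproduce optimal values, and may use extra states, extra actions, and a horizon $T$ times longer. Throughout, the discount factor and a sufficiently small error are fixed.

For rewards that never pay more for pushing on a door than for waiting, a global model with $N$ state-action pairs must satisfy $T\log M\log N=\Omega(k)$. We match this up to a constant factor whenever $T$ exceeds a constant and $M$ and $N$ exceed a polynomial in $k$. For a large enough constant $T$, the smallest global model therefore has size $2^{\Theta(\sqrt k)}$. For arbitrary rewards, if every mixture must also correspond to a configuration of the doors, then $T^2\log M=\Omega(k)$ however large $N$ is. With $N$ unrestricted, this is tight for $T$ between a constant and $\sqrt{k/\log k}$. All bounds are unconditional.

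## 1 Introduction

Some features of a planning problem can be adjusted before the agent starts to act. Configurable Markov decision processes capture this by letting the planner choose the transition probabilities together with the policy. Two ways of describing the available choices are in use. Metelli, Mutti, and Restelli (2018) list finitely many worlds and allow any convex combination of them. Silva, Melo, and Veloso (2018) attach parameters to individual transitions, such as the probability of passing through a door.

Silva, Farina, Melo, and Veloso (2019) named these the *global* and *local* parameterizations and compared them. Their main argument against the global one is its size: a corridor with $k$ doors has $k$ local parameters, but calls for one world per subset of open doors. If the transition matrices must be reproduced exactly, this cannot be avoided. The $2^k$ matrices in question are deterministic, so none is a mixture of other stochastic matrices.

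A planner, however, needs values rather than matrices. A modeler is also free to add auxiliary states and to split one step into several. The vertex count says nothing about such reformulations, and it leaves open whether the explosion is inherent.

This paper settles that question for a fixed discount factor and a fixed, sufficiently small error. We measure a global model by its number of worlds $M$, its number of state-action pairs $N$, and the factor $T$ by which it lengthens the horizon. The answer depends on the rewards that the model has to serve.

We first consider rewards that never pay more for pushing on a door than for waiting. These include all rewards that depend only on the state. Here the trade-off for the corridor is

$$T\cdot\log M\cdot\log N=\Theta(k),$$

provided $T$ is above a constant and $M$ and $N$ are above a polynomial in $k$. For such a constant $T$, the least possible size $MN$ is $2^{\Theta(\sqrt k)}$. Polynomial size is possible exactly when $T=\Omega(k/\log^2k)$. The saving comes from the fact that the policy is optimized for the chosen world. The agent can be asked to declare how far the doors are open, and the worlds only need to carry enough information to catch a false declaration.

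We then consider arbitrary rewards, and require every mixture to behave like some configuration of the doors. With $N$ unrestricted, and $T$ between a constant and $\sqrt{k/\log k}$, the trade-off becomes

$$T^2\cdot\log M=\Theta(k).$$

In particular, for constant $T$ no number of auxiliary states removes the need for $2^{\Omega(k)}$ worlds.

The lower bounds hold for the corridor itself and allow any auxiliary dynamics. The constructions apply to general classes of local models. They adapt ideas from Merlin–Arthur protocols and distribution testing, which we credit in Section 6.

## 2 Preliminaries

This section fixes notation and states the problem. We write $[n]=\{1,\dots,n\}$, and $\log$ is in base 2.

### Markov Decision Processes

We consider finite MDPs with states $\mathcal X$, actions $\mathcal A$, transition probabilities $P$, rewards $r(x,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. The *horizon* is $H=1/(1-\gamma)$. We normalize optimal values by the factor $1-\gamma$, so that they lie in $[0,1]$ whatever the horizon. The normalized optimal value $v$ is the unique fixed point of

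$$(\mathcal BF)(x)=\max_a\,\{(1-\gamma)r(x,a)+\gamma\,PF(x,a)\},$$

where $PF(x,a)=\sum_yP(y\mid x,a)F(y)$ (Puterman 2014). The operator $\mathcal B$ is monotone, and $\mathcal B(F+c)=\mathcal BF+\gamma c$ for constants $c$. Hence, for any function $F$ and constant $e\ge0$,

$$\mathcal BF\le F+e\ \Rightarrow\ v\le F+He,\qquad \mathcal BF\ge F-e\ \Rightarrow\ v\ge F-He.\tag{1}$$

### Configurable MDPs

A *local model* with $k$ parameters assigns to each pair $(x,a)$ an index $i=i(x,a)\in[k]$ and two distributions $P^0(\cdot\mid x,a)$ and $P^1(\cdot\mid x,a)$. A configuration $\theta\in[0,1]^k$ gives

$$P_\theta(\cdot\mid x,a)=(1-\theta_i)P^0(\cdot\mid x,a)+\theta_iP^1(\cdot\mid x,a).$$

Transitions that cannot be adjusted have $P^0=P^1$. We write $v^r_\theta$ for the optimal value under reward $r$. Since values lie in $[0,1]$, (1) gives

$$\|v^r_\theta-v^r_{\theta'}\|_\infty\le H\|\theta-\theta'\|_\infty.\tag{2}$$

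A local model is a *door model* if two conditions hold. There is an action STAY that never changes the state, and at every adjustable pair $(x,a)$ the distribution $P^0(\cdot\mid x,a)$ is the point mass at $x$. A reward for a door model is *ordinary* if $r(x,a)\le r(x,\text{STAY})$ at every adjustable pair.

**Corridor** The $k$-door CORRIDOR has upper cells $U_1,\dots,U_{k+1}$ and lower cells $L_1,\dots,L_{k+1}$. The actions are UP, DOWN, LEFT, RIGHT, and STAY. For $i\le k$, a move between $U_i$ and $L_i$ succeeds with probability $\theta_i$ and otherwise leaves the agent in place. All other moves are deterministic, including those in the last column. The goal reward of Silva et al. (2019), shifted into $[0,1]$, is ordinary.

A *global model* consists of a finite state set $\mathcal Y\supseteq\mathcal X$, a finite action set $\mathcal A'$, a discount factor $\beta$, and $M$ transition functions $Q_1,\dots,Q_M$, called *worlds*. It also includes an arbitrary rule that translates each reward $r$ into a reward $r':\mathcal Y\times\mathcal A'\to[0,1]$. The worlds do not depend on $r$.

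A *mixture* is a probability vector $w$ on the worlds. It defines $Q_w=\sum_\omega w_\omega Q_\omega$. Equivalently, each step *draws* a fresh world from $w$ and moves according to that world. We write $u^r_w$ for the normalized optimal value under $Q_w$ and $r'$, and set

$$N=|\mathcal Y||\mathcal A'|,\qquad H'=\frac1{1-\beta},\qquad T=\frac{H'}{H}.$$

We call $T$ the *slowdown*. We call $MN$, the number of transition distributions to be specified, the *size*.

Fix a class of rewards. A mixture $w$ and a configuration $\theta$ are *$\varepsilon$-close* if

$$|u^r_w(x)-v^r_\theta(x)|\le\varepsilon\quad\text{for all }x\in\mathcal X\text{ and all }r\text{ in the class}.$$

A global model *$\varepsilon$-covers* a local model if every configuration is $\varepsilon$-close to some mixture. It is *$\varepsilon$-equivalent* to the local model if, in addition, every mixture is $\varepsilon$-close to some configuration.

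**Problem 1.** *For fixed $\gamma$ and $\varepsilon$, which triples $(T,M,N)$ admit a global model that is $\varepsilon$-equivalent to the $k$-door CORRIDOR?*

We use two standard facts. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ in $\{0,1\}^\ell$ has at most $2^\ell e^{-\ell/8}$ points. Choosing codewords greedily then gives the Gilbert–Varshamov bound in the following form.

**Fact 1.** *If $\ell\ge8\ln|\Sigma|$, there is a map $E:\Sigma\to\{0,1\}^\ell$ under which distinct elements differ in at least $\ell/4$ positions.*

## 3 Lower Bounds

Both lower bounds replace a mixture by a sparse one and then count. Call a mixture *$n$-sparse* if it is the empirical distribution of a list of $n$ worlds. There are at most $M^n$ such mixtures.

### Ordinary Rewards

The optimal policy for a sparse mixture may exploit the sampling error, and errors accumulate over the horizon. The next lemma controls both effects with a number of samples that is only linear in $H'$.

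**Lemma 1.** *Fix a global model, a reward $r'$, a mixture $w$, and $\eta\in(0,1]$. Let $n=\lceil16H'\ln(4N)/\eta^2\rceil$. There is an $n$-sparse mixture $\hat w$ with $\|u_{\hat w}-u_w\|_\infty\le\eta$.*

*Proof.* Write $u=u_w$, and set

$$\alpha=\frac\eta4,\qquad\Lambda=\ln(4N),\qquad\zeta=\frac{3\Lambda}{\alpha n}.$$

Let $f_\pm(z)=z\pm\alpha z^2$ and $F_\pm=f_\pm\circ u$. On $[0,1]$ both $f_\pm$ are increasing and $\tfrac32$-Lipschitz, with values in $[0,\tfrac54]$. We show that $F_-$ and $F_+$ satisfy the two hypotheses of (1) for a suitable $\hat w$.

Fix a state-action pair $(y,b)$. Let $\mu$ and $\sigma^2$ be the mean and variance of $u(y')$ for $y'\sim Q_w(\cdot\mid y,b)$. Then

$$Q_wF_\pm(y,b)=f_\pm(\mu)\pm\alpha\sigma^2.\tag{3}$$

Let $\hat w$ be the empirical distribution of $n$ independent draws from $w$. Then $Q_{\hat w}F_\pm(y,b)$ is an average of $n$ independent copies of $\xi=Q_\omega F_\pm(y,b)$, where $\omega\sim w$. The variable $\xi$ is a conditional expectation of $f_\pm(u(y'))$, so $\operatorname{Var}\xi\le\frac94\sigma^2$.

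Put $\lambda=\alpha/3$, so that $\lambda|\xi-\mathbb E\xi|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that both $e^{\lambda(\xi-\mathbb E\xi)}$ and $e^{-\lambda(\xi-\mathbb E\xi)}$ have expectation at most $e^{\lambda^2\operatorname{Var}\xi}$. By Markov's inequality, the average deviates in a given direction by more than

$$\lambda\operatorname{Var}\xi+\frac{\Lambda}{\lambda n}\le\alpha\sigma^2+\zeta$$

with probability at most $e^{-\Lambda}$. The term $\alpha\sigma^2$ cancels against the one in (3). A union bound over $2N$ events therefore gives a $\hat w$ such that, for every pair $(y,b)$ and its mean $\mu$,

$$Q_{\hat w}F_-(y,b)\le f_-(\mu)+\zeta,\qquad Q_{\hat w}F_+(y,b)\ge f_+(\mu)-\zeta.\tag{4}$$

Write $\rho=r'(y,b)$ and $q=(1-\beta)\rho+\beta\mu$. Then $q\le u(y)$, with equality when $b$ is optimal for $w$. Put $e=(1-\beta)\alpha+\zeta$.

The function $f_-$ is concave and increasing, and $\rho\le f_-(\rho)+\alpha$. So for every $b$, (4) gives

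$$(1-\beta)\rho+\beta Q_{\hat w}F_-(y,b)\le(1-\beta)f_-(\rho)+\beta f_-(\mu)+e\le f_-(q)+e\le F_-(y)+e.$$

The function $f_+$ is convex, and $\rho\ge f_+(\rho)-\alpha$. So for $b$ optimal for $w$,

$$(1-\beta)\rho+\beta Q_{\hat w}F_+(y,b)\ge(1-\beta)f_+(\rho)+\beta f_+(\mu)-e\ge f_+(q)-e=F_+(y)-e.$$

Applying (1) to the world $Q_{\hat w}$ gives $F_+-H'e\le u_{\hat w}\le F_-+H'e$. Finally, $F_-\le u\le F_+$ and $H'e=\alpha+H'\zeta\le\eta/4+3\eta/4$. ∎

Let $r_1$ be the CORRIDOR reward that equals 1 in the lower row and 0 in the upper row. It depends only on the state, so it is ordinary.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and $\varepsilon<\gamma/2$. There is $c>0$ such that, for all large $k$, every global model that $\varepsilon$-covers the $k$-door CORRIDOR for the single reward $r_1$ satisfies*

$$T\log M\log N\ge ck.$$

*Proof.* Choose an integer $\kappa\ge1$ with $\Delta:=\gamma-\gamma^{\kappa+1}>2\varepsilon$, and let $\eta=(\Delta-2\varepsilon)/3$. Mark the $k'=\lfloor k/\kappa\rfloor$ doors $1,\,1+\kappa,\dots,\,1+(k'-1)\kappa$. Consider the $2^{k'}$ configurations in which each marked door is fully open or fully closed, and all other doors are closed.

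If a marked door $i$ is open, then $v^{r_1}_\theta(U_i)=\gamma$. If it is closed, the nearest crossing is at least $\kappa$ columns away, so $v^{r_1}_\theta(U_i)\le\gamma^{\kappa+1}$. Any two of these configurations thus differ in value by at least $\Delta$ at some state.

By the covering property and Lemma 1, each of them has values within $\varepsilon+\eta$ of those of an $n$-sparse mixture, where $n=\lceil16H'\ln(4N)/\eta^2\rceil$. Since $2(\varepsilon+\eta)<\Delta$, these mixtures are distinct. Hence $M^n\ge2^{k'}$, and

$$\lfloor k/\kappa\rfloor\le17\,TH\eta^{-2}\ln(4N)\log M.$$

The quantities $\kappa$, $H$, and $\eta$ are constants, and $N\ge4$. The claim follows. ∎

The range of $\varepsilon$ cannot be extended. Every value $v^r_\theta(x)$ is within $\gamma/2$ of $(1-\gamma)\max_ar(x,a)+\gamma/2$, so a single world suffices when $\varepsilon\ge\gamma/2$.

### Arbitrary Rewards

For a fixed policy we can sparsify with no dependence on $N$, at the price of a second factor $H'$.

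**Lemma 2.** *Fix a global model, a reward $r'$, a mixture $w$, and a state $y$. If $\hat w$ is the empirical distribution of $n$ independent draws from $w$, then for every $\eta>0$,*

$$\Pr[u_{\hat w}(y)<u_w(y)-\eta]\le\frac{5H'^2}{n\eta^2}.$$

*Proof.* Let $\pi$ be optimal for $w$. Let $z=u_w(y)$, and let $Z\le u_{\hat w}(y)$ be the value of $\pi$ at $y$ under $\hat w$. The normalized value of a policy is the expected reward at an independent time $\tau$ with $\Pr[\tau=l]=(1-\beta)\beta^l$. This time satisfies $\mathbb E\tau=\beta H'$ and $\mathbb E\binom\tau2=(\beta H')^2$.

A run under $\hat w$ picks, at each of its $\tau$ steps, a uniformly random index into the list of $n$ draws. Conditioned on $\tau$ and on these indices being distinct, the worlds it uses are independent draws from $w$. A repeated index has probability at most $\binom\tau2/n$. Hence $|\mathbb EZ-z|\le H'^2/n$.

Next, $Z^2$ is the expected product of the outcomes of two runs that are independent given $\hat w$. The same argument gives

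$$|\mathbb EZ^2-z^2|\le\frac1n\,\mathbb E\binom{\tau+\tau'}2\le\frac{3H'^2}n.$$

Therefore $\mathbb E(Z-z)^2=(\mathbb EZ^2-z^2)-2z(\mathbb EZ-z)\le5H'^2/n$. Markov's inequality completes the proof. ∎

Let $r_2$ be the reward that equals 1 at the pairs $(U_i,\text{DOWN})$ with $i\le k$, and 0 elsewhere. It pays for pushing on a door, so it favors closed doors.

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\varepsilon<\gamma(1-\gamma)/4$. There is $c>0$ such that every global model that is $\varepsilon$-equivalent to the $k$-door CORRIDOR for the rewards $\{r_1,r_2\}$ satisfies*

$$T^2\log M\ge ck.$$

*Proof.* Put $\Delta=\gamma(1-\gamma)$. We first show that, for every $\theta\in[0,1]^k$ and $i\le k$,

$$v^{r_1}_\theta(U_i)\le\gamma-\Delta(1-\theta_i),\qquad v^{r_2}_\theta(U_i)\le1-\Delta\theta_i.\tag{5}$$

Under $r_1$, upper cells have value at most $\gamma$. So at $U_i$ the action DOWN yields at most $\gamma\theta_i+\gamma^2(1-\theta_i)$, and any other action at most $\gamma^2$. Under $r_2$, lower cells have value at most $\gamma$. So DOWN yields at most $1-\gamma+\gamma(\gamma\theta_i+1-\theta_i)$, and any other action at most $\gamma$. This proves (5).

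Let $\eta=\Delta/4-\varepsilon$ and $n=\lceil20H'^2/\eta^2\rceil$. For each $n$-sparse mixture $\hat w$, fix a configuration that is $\varepsilon$-close to it. Round its coordinates to the nearer of 0 and 1 to obtain a word $W(\hat w)\in\{0,1\}^k$.

Now take any $\theta\in\{0,1\}^k$ and a mixture $w$ that is $\varepsilon$-close to it. Associate with door $i$ the reward $r_1$ if $\theta_i=1$, and $r_2$ if $\theta_i=0$. The value of $\theta$ at $U_i$ under this reward is $\gamma$ or $1$, respectively. Call door $i$ *bad* for $\hat w$ if $u_{\hat w}(U_i)<u_w(U_i)-\eta$ under this reward. By Lemma 2, each door is bad with probability at most $1/4$. So some $n$-sparse $\hat w$ has at most $k/4$ bad doors.

Let $\theta'$ be the configuration fixed for this $\hat w$. If door $i$ is not bad, the value of $\theta'$ at $U_i$ falls short of that of $\theta$ by at most $2\varepsilon+\eta<\Delta/2$. By (5), this forces $|\theta'_i-\theta_i|<1/2$. Hence $W(\hat w)$ is within Hamming distance $k/4$ of $\theta$.

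At most $M^n$ balls of radius $k/4$ thus cover $\{0,1\}^k$. It follows that $M^ne^{-k/8}\ge1$, that is, $n\ln M\ge k/8$. Since $n\le21T^2H^2/\eta^2$, the claim follows. ∎

## 4 Construction of Global Parameterizations

Both constructions replace one step of the local model by a *round* of exactly $K$ steps, and use $\beta=\gamma^{1/K}$. At a state $x\in\mathcal X$, the agent chooses an action $a$ together with a *declaration*. It has no further choice in that round. Auxiliary states remember $x$, this choice, the step number, and some information about the $K$ worlds drawn. Every step of the round pays $r(x,a)$.

The normalized reward of a round is $(1-\beta)(1+\beta+\dots+\beta^{K-1})\,r(x,a)=(1-\gamma)r(x,a)$. Thus $u^r_w$, restricted to $\mathcal X$, is the optimal value of an MDP with discount $\gamma$ whose steps are the rounds. The same identity gives $1-\gamma\le K(1-\beta)$, so $T\le K$.

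### Declaring the Doors

We divide the doors into blocks. To use a door, the agent declares the openings of its entire block. Each world holds only one check bit for each block in some group. The door stays shut during a round if a drawn world contradicts the declaration.

**Theorem 3.** *Consider a door model with $k$ parameters. Let $\varepsilon\in(0,1)$, $d=\lceil H/\varepsilon\rceil$, and let $s,m,t$ be positive integers with $smt\ge k$. Put $K=\lceil4t\ln d\rceil$ and $\ell=\lceil8s\ln(d+1)\rceil$. There is a global model with*

$$T\le K,\qquad M=t\ell\,2^m,\qquad N\le2K|\mathcal X||\mathcal A|^2(d+1)^{2s},$$

*and a continuous map $w\mapsto\theta(w)$ from mixtures to configurations, such that:*

1. *$u^r_w(x)=v^r_{\theta(w)}(x)$ for every mixture $w$, ordinary reward $r$, and $x\in\mathcal X$;*
2. *for every configuration $\theta$ there is a mixture $w$ with $\|\theta(w)-\theta\|_\infty\le1/d$.*

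*In particular, the two models are $\varepsilon$-equivalent for ordinary rewards.*

*Proof.* Give each parameter a distinct address $(g,j,h)\in[t]\times[m]\times[s]$. We say that it occupies place $h$ in block $(g,j)$. Unused addresses hold dummy parameters equal to 0. Let $\Gamma=\{0,1/d,\dots,1\}$, and let $E:\Gamma^s\to\{0,1\}^\ell$ be given by Fact 1.

The worlds are the triples $(g,p,z)\in[t]\times[\ell]\times\{0,1\}^m$. A declaration is a vector $D\in\Gamma^s$, so $\mathcal A'=\mathcal A\times\Gamma^s$. A world $(g',p,z)$ *contradicts* $D$ for block $(g,j)$ if $g'=g$ and $z_j\ne E(D)_p$.

Suppose the agent chooses $(a,D)$ at $x$, and $i(x,a)$ has address $(g,j,h)$. During the round, one flag records whether some drawn world has contradicted $D$ for block $(g,j)$. If none of the $K$ draws has, the round ends with a transition from $(1-D_h)P^0+D_hP^1$ at $(x,a)$. Otherwise it ends with a transition from $P^0$. There are at most $2K|\mathcal X||\mathcal A'|$ states, which gives the bound on $N$.

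Let $c_w(g,j,D)$ be the weight under $w$ of the worlds that contradict $D$ for block $(g,j)$. The round acts as the local transition with opening

$$\vartheta_i(w,D)=D_h\,\big(1-c_w(g,j,D)\big)^K.$$

Define $\theta_i(w)=\max_D\vartheta_i(w,D)$. This is a continuous function of $w$ with values in $[0,1]$.

*Proof of 1.* We check that $v=v^r_{\theta(w)}$ satisfies the Bellman equation of the rounds. Write

$$q(x,a)=(1-\gamma)r(x,a)+\gamma P_{\theta(w)}v(x,a),$$

so that $v(x)=\max_aq(x,a)$. At a pair that is not adjustable, every declaration yields $q(x,a)$. At an adjustable pair, a maximizing declaration yields $q(x,a)$.

Any other declaration at an adjustable pair has opening $\lambda\theta_i(w)$ for some $\lambda\in[0,1]$. Since $P^0$ leaves the agent at $x$ and $r$ is ordinary, it yields

$$\lambda q(x,a)+(1-\lambda)\big[(1-\gamma)r(x,a)+\gamma v(x)\big]\le\lambda q(x,a)+(1-\lambda)q(x,\text{STAY})\le v(x).$$

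So the maximum over $(a,D)$ equals $v(x)$, as required.

*Proof of 2.* Round $\theta$ down to the grid $\Gamma$ to obtain $\bar\theta$. Let $\bar\theta_{g,j}\in\Gamma^s$ be its restriction to block $(g,j)$. Let $w$ be uniform on the $t\ell$ worlds

$$\big(g,\ p,\ (E(\bar\theta_{g,1})_p,\dots,E(\bar\theta_{g,m})_p)\big),\qquad g\in[t],\ p\in[\ell].$$

None of these contradicts the declaration $\bar\theta_{g,j}$ for block $(g,j)$, so this declaration gives opening $\bar\theta_i$. Every other declaration has $c_w\ge1/(4t)$, and so gives opening at most $e^{-K/(4t)}\le1/d$. Hence

$$\bar\theta_i\le\theta_i(w)\le\max\{\bar\theta_i,1/d\},$$

which implies $|\theta_i(w)-\theta_i|\le1/d$.

The last statement follows from 1, 2, and (2), since $H/d\le\varepsilon$. ∎

### Declaring the Mixture

In Theorem 3 the agent can always understate an opening. This is harmless for ordinary rewards, but not for $r_2$. For arbitrary rewards we instead ask the agent to declare the mixture itself, and check that declaration with a statistical test.

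We use the following published result (Valiant and Valiant 2017), with the error probability reduced by repetition.

**Fact 2.** *For every $\delta\in(0,1/2)$ there is a constant $C_\delta$ with the following property. For every distribution $p$ on a set of at most $n$ elements, there is a possibly randomized test that uses at most $C_\delta\sqrt n$ independent samples. It accepts with probability at least $1-\delta$ if the samples come from $p$. It accepts with probability at most $\delta$ if they come from a distribution at $\ell_1$ distance more than $\delta$ from $p$.*

Testing the whole mixture would take on the order of $\sqrt M$ steps. We avoid this by testing a coarsening chosen according to the declaration.

**Theorem 4.** *Fix $\gamma,\varepsilon\in(0,1)$. There is a constant $C$ such that, for every local model with $k$ parameters and every integer $t\ge1$, some global model with*

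$$T\le Ct,\qquad M\le t^2\,2^{\lceil Ck/t^2\rceil}$$

*is $\varepsilon$-equivalent to it for all rewards with values in $[0,1]$.*

*Proof.* Let $d=\lceil15H/\varepsilon\rceil$, $\delta=1/d$, and $\Gamma=\{0,\delta,\dots,1\}$. Put $n=t^2$ and $m=\lceil8k\ln(d+1)/n\rceil$. The worlds are the pairs in $[n]\times\{0,1\}^m$, so $M=n2^m$.

*Decoding a mixture.* Take $E:\Gamma^k\to\{0,1\}^{nm}$ from Fact 1, and cut each codeword into $n$ symbols of $m$ bits. Distinct codewords differ in at least $n/4$ symbols. For $\phi\in\Gamma^k$, let $S_\phi$ be the set of the $n$ worlds $(p,z)$ in which $z$ is the $p$-th symbol of $E(\phi)$. Then $|S_\phi\cap S_{\phi'}|\le3n/4$ for $\phi\ne\phi'$. Define

$$\theta_i(w)=\max_{\phi\in\Gamma^k}\ \phi_i\cdot\max\{0,\ 4w(S_\phi)-3\}\ \in[0,1].$$

If $w$ is uniform on $S_\phi$, then $\theta(w)=\phi$.

*Coarsening.* Given a mixture $\tilde w$, partition the worlds into cells as follows. Each world of $\tilde w$-weight at least $\delta/n$ is called heavy and forms its own cell. The remaining worlds are packed greedily into cells of weight less than $2\delta/n$, all but at most one of which have weight at least $\delta/n$. There are at most $n/\delta+1$ cells. Call $\tilde w$ *accurate* for $w$ if

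$$\sum_{\text{cells }I}|w(I)-\tilde w(I)|\le\delta.$$

Suppose $\tilde w$ is accurate for $w$, and let $S$ be any set of $n$ worlds. The cells that contain the non-heavy members of $S$ have total $\tilde w$-weight at most $2\delta$. Enlarging $S$ to a union of cells therefore gives $w(S)\le\tilde w(S)+3\delta$. The non-heavy members themselves have $\tilde w$-weight at most $\delta$. Removing them gives $w(S)\ge\tilde w(S)-2\delta$. Applying these bounds to every $S_\phi$ yields

$$\|\theta(w)-\theta(\tilde w)\|_\infty\le12\delta.\tag{6}$$

*The rounds.* Let $K=\lceil C_\delta\sqrt{n/\delta+1}\,\rceil=O(t)$. The declarations form a finite set of mixtures, chosen so that every mixture is within $\ell_1$ distance $\delta/K$ of one of them.

After the agent chooses $(a,\tilde w)$ at $x$, the auxiliary states record the worlds drawn. The last step applies the test of Fact 2 to the cells of the $K$ draws, with the coarsening of $\tilde w$ as the reference distribution. If the test accepts, the next state is drawn from $P_{\theta(\tilde w)}(\cdot\mid x,a)$. Otherwise the process enters an absorbing state with reward 0.

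*Values.* Fix $w$ and $r$, and let $v=v^r_{\theta(w)}$. Let $\operatorname{acc}(\tilde w)$ be the acceptance probability under $w$. The Bellman operator of the rounds, with value 0 at the absorbing state, is

$$(\mathcal BF)(x)=\max_{a,\tilde w}\,\{(1-\gamma)r(x,a)+\gamma\operatorname{acc}(\tilde w)\,P_{\theta(\tilde w)}F(x,a)\}.$$

If $\tilde w$ is accurate, then $P_{\theta(\tilde w)}v\le P_{\theta(w)}v+12\delta$ by (6). If it is not, then $\operatorname{acc}(\tilde w)\le\delta$. As $0\le v\le1$, both cases give $\mathcal Bv\le v+12\delta$.

Conversely, take a declaration with $\|\tilde w-w\|_1\le\delta/K$. It is accurate. The laws of $K$ draws from $w$ and from $\tilde w$ differ by at most $\delta$ in total variation, so $\operatorname{acc}(\tilde w)\ge1-2\delta$. Together with (6), this gives $\mathcal Bv\ge v-14\delta$.

By (1), every mixture $w$ is $14H\delta$-close to $\theta(w)$. Finally, given any $\theta$, round it to $\phi\in\Gamma^k$ and let $w$ be uniform on $S_\phi$. By (2), $w$ is $15H\delta$-close to $\theta$, and $15H\delta\le\varepsilon$. ∎

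## 5 Analysis of the Trade-offs

We now combine the bounds to address Problem 1. Constants in this section depend only on $\gamma$ and $\varepsilon$, and $k$ is large.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and $0<\varepsilon<\gamma/2$. There are constants $c,C>0$ such that the following hold for global models that are $\varepsilon$-equivalent to the $k$-door CORRIDOR for ordinary rewards.*

1. *Given budgets $T_0\ge C$ and $M_0,N_0\ge k^C$, a model within these budgets exists if $T_0\log M_0\log N_0\ge Ck$. None exists if $T_0\log M_0\log N_0<ck$.*
2. *For $T_0\ge C$, the least size of a model with slowdown at most $T_0$ is $2^{\Theta(\sqrt{k/T_0}+\log k)}$.*

*Proof.* Non-existence in 1 is Theorem 1. For $s,m,t\le k$ with $smt\ge k$, Theorem 3 gives

$$T\le C_1t,\qquad M\le C_1k^22^m,\qquad N\le C_1k^22^{C_1s}$$

for some constant $C_1$. Choose

$$t=\min\Big\{k,\Big\lfloor\frac{T_0}{C_1}\Big\rfloor\Big\},\quad m=\min\Big\{k,\Big\lfloor\frac{\log M_0}2\Big\rfloor\Big\},\quad s=\min\Big\{k,\Big\lfloor\frac{\log N_0}{2C_1}\Big\rfloor\Big\}.$$

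For $C$ large enough, these integers are positive and the budgets are respected. Either one of them equals $k$, or $smt\ge T_0\log M_0\log N_0/(32C_1^2)\ge k$. This proves 1.

For the upper bound in 2, keep $t$ and take $s=m=\lceil\sqrt{k/t}\,\rceil$. For the lower bound, combine Theorem 1 with $\log(MN)\ge2\sqrt{\log M\log N}$ and $N\ge k$. ∎

**Corollary 2.** *Fix $\gamma\in(0,1)$ and $0<\varepsilon<\gamma(1-\gamma)/4$. There is a constant $C$ such that the following holds for $C\le T_0\le\sqrt{k/\log k}$. Among global models with slowdown at most $T_0$ that are $\varepsilon$-equivalent to the $k$-door CORRIDOR for all rewards, the least number of worlds is $2^{\Theta(k/T_0^2)}$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 4 with $t=\Theta(T_0)$ and $t\le T_0$, and note that $\log t^2\le\log k\le k/T_0^2$. ∎

### Modeling Considerations

The table summarizes the cost of a global description of the corridor when the slowdown is at most a large enough constant.

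| Requirement | Least cost |
|---|---|
| Same transition matrices | $2^k$ worlds |
| Same values for all rewards, any $N$ | $2^{\Theta(k)}$ worlds |
| Same values for ordinary rewards, $N\le k^{C}$ for a large constant $C$ | $2^{\Theta(k/\log k)}$ worlds |
| Same values for ordinary rewards, any $N$ | size $2^{\Theta(\sqrt k)}$ |

Every row is superpolynomial. The objection of Silva et al. (2019) to global parameterizations therefore survives every reformulation of the kind defined in Section 2 that keeps the slowdown bounded. The exponent, however, is often much smaller than the vertex count suggests. Theorem 1 concerns the reward $r_1$ and all start states. It makes no claim about a single goal cell, for which distant doors hardly matter at a fixed discount.

### Algorithmic Considerations

Theorem 3 also transfers the optimization problem. Let $J(\theta)=H\,\mathbb E_{x\sim\mu_0}v^r_\theta(x)$ be the usual expected return for an ordinary reward, and let $\mathrm{cost}(\theta)$ be the cost of a configuration. Charge the mixture $w$ the cost of $\theta(w)$. Its objective, with values scaled by $H$, then equals $J(\theta(w))-\mathrm{cost}(\theta(w))$ exactly, on the entire simplex. If the cost is $L$-Lipschitz in the maximum norm, the optimum decreases by at most $H\varepsilon+L\varepsilon/H$.

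The transferred cost need not be linear or convex in $w$. Our constructions determine the size of the description, and we do not propose them as faster solvers.

## 6 Related Work

Convex hulls of worlds were proposed by Metelli, Mutti, and Restelli (2018), and the corridor by Silva, Melo, and Veloso (2018). The closest earlier statement is the vertex count of Silva et al. (2019). Interval models give rise to similar exponential families of extreme worlds (Givan, Leach, and Dean 2000). The computational complexity of optimizing over coupled transition probabilities has been studied for robust MDPs (Wiesemann, Kuhn, and Rustem 2013) and parametric MDPs (Junges et al. 2021). We are not aware of earlier bounds on the size of a global model that may change the states, actions, and discount factor.

Viewing a decision maker as a prover facing a random verifier goes back to Papadimitriou (1985). The device in Theorem 3, declaring a block and checking it against a fingerprint, is the known Merlin–Arthur protocol for the index problem. In that setting, the product of proof length and verification cost is also known to be essentially linear (Aaronson 2006; Chakrabarti et al. 2014). Those lower bounds concern a single message from the prover, and interaction with hidden randomness can reduce the cost exponentially (Chakrabarti et al. 2015). An agent in an MDP acts again after every draw, so Theorem 1 needs its own argument. What we add is that bound, with linear dependence on the horizon, and a construction in which every mixture, including an unintended one, is exactly a configuration of the doors.

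Replacing a mixture by an empirical one is Maurey's method (Pisier 1981; see also Althöfer 1994). Using variances to save a factor of the horizon follows Azar, Munos, and Kappen (2013), who sample each state-action pair separately. In Lemma 1 the same sampled worlds serve all pairs. The covering count in Theorem 2 is the classical one for random access codes (Ambainis et al. 2002). Having a prover describe a distribution, which is then checked by an identity test, is due to Chiesa and Gur (2018). Theorem 4 combines their idea with a code and a coarsening.

## 7 Conclusion

We asked how many worlds are needed to describe a corridor with $k$ doors when only optimal values must be preserved, for a fixed discount factor and a fixed small error.

For ordinary rewards, the product of the slowdown, the logarithm of the number of worlds, and the logarithm of the number of state-action pairs must be $\Omega(k)$. This is attained in the range of Corollary 1, and it gives size $2^{\Theta(\sqrt k)}$ at a large enough constant slowdown. For arbitrary rewards and unrestricted auxiliary states, equivalence requires $2^{\Theta(k/T^2)}$ worlds in the range of Corollary 2.

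Our bounds are tight in $k$, but we have not determined the best dependence on $\gamma$ and $\varepsilon$. The exact trade-off for arbitrary rewards under a limit on $N$ also remains open.
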